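\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rl}{\mathcal{R}_l}
\newcommand{\A}{{\bf A}}
\newcommand{\bb}{{\bf b}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}

\title{The exact price of Pareto-optimal Nash equilibria\\ in the capacity allocation game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

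\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal, links divide their capacities among flows with isoelastic utilities and are paid weighted sums of these utilities. We ask how much network utility is lost in a strongly Pareto-optimal Nash equilibrium, and which positive payoff weights, chosen from the routing matrix alone, make the loss smallest. If every link carries a single-link flow, then only weights of product form guarantee such an equilibrium, and its rates are unique and weighted max-min fair. For every routing matrix and all flow weights we determine exactly the worst-case loss of these rates over capacities and utility coefficients. It is a Kantorovich--Specht constant evaluated at a number $\kappa$, the value of the worst serial subnetwork. The smallest achievable $\kappa$ is a spectral radius, and an eigenvector gives weights that are optimal for all isoelastic exponents at once. When every link carries a single-link flow and the longest path has $d$ links, both payoff rules considered so far have $\kappa=d$. With optimal weights the worst case is $\sqrt{4d/3}+O(1)$ on rings, $(2+o(1))\,d/\log d$ on trees, and $d$ on general graphs.

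\medskip
\noindent
\textit{\textbf{Keywords:} computer networks, algorithmic game theory, capacity allocation, max-min fairness}
\end{abstract}

\section{Introduction}

A transmission in a communication network crosses several links, and its rate is set by the least generous of them. When the links are managed independently, the designer cannot prescribe the rates. What the designer can choose is the way in which each link is rewarded for the traffic that it carries.

G\k{a}sior and Drwal \cite{GD} modeled this situation as a game whose players are the links. They considered two payoff rules. Under \emph{uniform payoffs} a link receives the whole utility of each of its flows. Under \emph{path length payoffs} the utility of a flow is split equally along its path. For both rules they gave a decentralized algorithm which finds a strongly Pareto-optimal Nash equilibrium. They bounded its efficiency on serial networks and evaluated it experimentally on others.

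Each of the two rules secures one of the two properties for the socially optimal allocation. With uniform payoffs the optimum is a Nash equilibrium \cite[Theorem 3]{GD}. With path length payoffs it maximizes the sum of the payoffs, so it is Pareto-optimal, but it need not be an equilibrium \cite[Example 3]{GD}. This suggests the question of the present paper. \emph{On a given network, what does it cost to require both properties, and which payoffs make the cost smallest?}

\subsection{Related Work}\label{sec:related}

Network utility maximization was formulated in \cite{KMT}, and the isoelastic family of fairness criteria was studied in \cite{MW}. Max-min fairness and its description by bottleneck links are classical \cite{BG}. The price of fairness is bounded tightly in \cite{BFT,CDG}, in terms of the number of users and their largest attainable utilities. Those bounds are taken over general convex feasible sets and do not distinguish between topologies. In the progressive filling games of \cite{HHSS} the players are users who choose routes.

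The closest games to ours are the minimum effort contribution games of Anshelevich and Hoefer \cite{AH}. With two participants per project they correspond to uniform payoffs and paths of two links. For concave rewards, pairwise equilibria exist there and their Price of Anarchy is $2$. For larger projects, \cite{AH} gives bounds for certain convex rewards.

In cost sharing games, only generalized weighted Shapley rules guarantee a pure Nash equilibrium \cite{CRV,GMW}. We follow the plan of \cite{CRV}, which is to characterize the admissible rules and then optimize over them. The obstruction in our game is different, since it concerns the compatibility of equilibrium with Pareto optimality.

Several of our tools come from elsewhere. Decomposition into threshold sets is standard in the analysis of greedy algorithms \cite{KH}, and the efficiency of greedy scheduling is described topologically in \cite{JLS}. Scaling a bid by the square root of the size of its bundle appears in \cite{LOS}. Scaling by a Perron eigenvector was introduced for frugal auctions in \cite{KSM,CEGP}. Spectral radii of families of matrices with independently chosen rows or columns are treated in \cite{BN}. The sharp bound on a ratio of power means is due to Specht \cite{Sp}.

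\subsection{Original contribution}

Throughout, utilities are isoelastic with a common exponent $\gamma>0$, and payoffs are linear in the utilities. The positive payoff weights may depend on the link, the flow and the entire routing matrix, but not on capacities or utility coefficients. A flow is \emph{local} if it uses a single link.

\begin{enumerate}
\item If every link carries a local flow, then a strongly Pareto-optimal equilibrium exists in every instance if and only if the weights are those of \cite{GD}, one per flow, up to rescaling each player's payoff. Its rates are then unique, and the algorithm of \cite{GD} finds them (Theorem \ref{thm:unique}).

\item For every routing matrix, with or without local flows, and all flow weights, we give the exact worst-case loss of that algorithm (Theorem \ref{thm:exact}). With uniform payoffs it depends only on the largest serial network contained in the routing matrix. The same formula applies to weighted max-min fairness, viewed as an approximation of network utility maximization.

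\item The best possible guarantee is determined by a spectral radius, and the optimal weights do not depend on $\gamma$ (Theorem \ref{thm:spectral}).

\item We find the worst case of this spectral radius on rings up to an additive constant, on trees asymptotically, and on general graphs exactly (Theorem \ref{thm:topo}).
\end{enumerate}

As a by-product we obtain the exact worst-case Price of Stability of path length payoffs for $0<\gamma<1$. To our knowledge, no exact efficiency bound for this game was known beyond serial networks, apart from the statements in \cite{GD} that uniform payoffs have Price of Stability $1$ and that the Price of Anarchy is unbounded.

\subsection{Organization of paper}

Section \ref{sec:game} defines the game and the measure of loss. Section \ref{sec:eq} describes the Pareto-optimal equilibria, and Section \ref{sec:eff} determines their efficiency. Section \ref{sec:design} treats the choice of payoffs. Section \ref{sec:concl} contains the conclusions.

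\section{Capacity allocation game}\label{sec:game}

\subsection{Network utility maximization problem}

A \emph{network} is a $0/1$ routing matrix $\A$ with $L$ rows (links) and $R$ columns (flows), none of them zero. Let $P_r$ be the set of links of flow $r$, and $\Rl$ the set of flows of link $l$. Put $d_r=|P_r|$ and $d=\max_r d_r$. For a vector ${\bf q}$ indexed by links we write $q(P)=\sum_{l\in P}q_l$.

Fix $\gamma>0$. An \emph{instance} on $\A$ consists of capacities $c_l>0$ and utility coefficients $w_r>0$. The utilities are
$$
u_r(x)=\begin{cases} w_r\,x^{1-\gamma}/(1-\gamma), & \gamma\ne1,\\ w_r\log x, & \gamma=1.\end{cases}
$$
For $\gamma\ge1$ all rates and allocations are required to be positive. For $\gamma<1$ zero is allowed, and $u_r'(0)=+\infty$. A rate vector $\x$ is feasible if $\A\x\le{\bf c}$, and link $l$ is \emph{full} if its constraint holds with equality. The social welfare is $\W(\x)=\sum_r u_r(x_r)$. Its maximizer $\x^*$ over the feasible vectors is positive.

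\begin{definition}
The \emph{loss} of a positive feasible vector $\x$ is the number $\rho\ge1$ such that $\W(\x)=\W(\x^*/\rho)$.
\end{definition}

Thus $\x$ is as good as the optimum of the same network with all capacities divided by $\rho$. For $\gamma<1$ the usual ratio $\W(\x^*)/\W(\x)$ equals $\rho^{1-\gamma}$. For $\gamma=1$ the difference $\W(\x^*)-\W(\x)$ equals $(\sum_r w_r)\log\rho$.

For a positive random variable $t$, let $M_\alpha(t)=(\E\,t^\alpha)^{1/\alpha}$ and $M_0(t)=\exp\E\log t$. Draw a flow $r$ with probability proportional to $x_ru_r'(x_r)=w_rx_r^{1-\gamma}$. Then $M_{1-\gamma}(y_r/x_r)$ is an increasing function of $\W(\y)$, is homogeneous of degree one in $\y$, and equals $1$ at $\y=\x$. Hence
\begin{equation}\label{eq:loss}
\loss(\x)=\max\{M_{1-\gamma}(y_r/x_r):\ \y>0 \text{ feasible}\}.
\end{equation}

\subsection{Definition of the game}

Link $l$ chooses allocations $s_{lr}\ge0$, $r\in\Rl$, with sum at most $c_l$. Flow $r$ obtains the rate $x_r=\min_{l\in P_r}s_{lr}$. Every feasible $\x$ arises in this way, from the profile $s_{lr}=x_r$. The payoff of link $l$ is
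$$
Q_l(\x)=\sum_{r\in\Rl}b_{lr}u_r(x_r),\qquad b_{lr}>0.
$$
The weights have \emph{product form} if $b_{lr}=\lambda_lb_r$ for some positive $\lambda_l$ and $b_r$. The factors $\lambda_l$ affect neither equilibria nor Pareto optimality, so in this case we take $\lambda_l=1$. This is the game of \cite{GD}, with \emph{flow weights} $\bb=(b_r)$. Uniform payoffs are $b_r=1$, and path length payoffs are $b_r=1/d_r$.

\begin{definition}
A \emph{PO equilibrium} is a pure Nash equilibrium which is strongly Pareto-optimal: no profile gives every link at least the same payoff and some link a higher one.
\end{definition}

\section{Pareto-optimal Nash equilibria}\label{sec:eq}

\subsection{Iterated allocation algorithm}

Fix flow weights $\bb$, and put $v_r=(b_rw_r)^{1/\gamma}$. The algorithm of \cite{GD} repeats the following step until all flows are saturated. Each link offers the capacity left by its saturated flows to its other flows, in proportion to $v_r$. Each of these flows takes the smallest offer on its path. A full link which still carries an unsaturated flow is then selected, and its flows are declared saturated at their present rates.

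The result is the weighted max-min fair vector. The next lemma is the classical bottleneck criterion \cite{BG} in the form that we need.

\begin{lemma}\label{lem:bottleneck}
There is exactly one positive feasible vector $\x$ for which there are numbers $p_l\ge0$, equal to zero on the links that are not full, such that
\begin{equation}\label{eq:max}
b_ru_r'(x_r)=\max_{l\in P_r}p_l\qquad\text{for all }r.
\end{equation}
It is the output of the algorithm. We denote it by $\x^{\bb}$.
\end{lemma}

\begin{proof}
We have $b_ru_r'(x_r)=(x_r/v_r)^{-\gamma}$. So \eqref{eq:max} implies that each flow has a \emph{bottleneck}: a full link on its path on which it maximizes $x_j/v_j$. Conversely, if each flow has a bottleneck, then \eqref{eq:max} holds with $p_l=\min_{j\in\Rl}b_ju_j'(x_j)$ on the full links.

Call the common ratio of a link's offers to the numbers $v_r$ its level. A link of smallest level is full, so a selection is always possible. A level never decreases, because a flow that becomes saturated takes at most what it was offered. Hence a selected link is a bottleneck of the flows that it saturates.

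Suppose that two vectors $\x\ne\y$ both give every flow a bottleneck. Among the flows on which they differ, choose $r$ with the least $\min(x_r,y_r)/v_r$, say with $x_r<y_r$. The bottleneck of $r$ in $\x$ is full, so it carries a flow $j$ with $y_j<x_j$. Then $y_j/v_j<x_j/v_j\le x_r/v_r$, contrary to the choice of $r$.
\end{proof}

The following is the main result of \cite{GD}. We include a short proof.

\begin{proposition}\label{prop:GD}
The profile $s_{lr}=x_r^{\bb}$ is a PO equilibrium.
\end{proposition}

\begin{proof}
Write $\x=\x^{\bb}$ and $G_r=b_ru_r'(x_r)$. Let a deviation of link $l$ produce rates $\y$. Its nonlocal flows have $y_r\le x_r$ and $G_r\ge p_l$, and its local flows have $G_r=p_l$. By concavity,
\begin{equation}\label{eq:dev}
Q_l(\y)-Q_l(\x)\le\sum_{r\in\Rl}G_r(y_r-x_r)\le p_l\sum_{r\in\Rl}(y_r-x_r)\le0.
\end{equation}
Now let $\y\ne\x$ be any feasible vector. Among the flows whose rate changes, take $r$ with the largest $G_r$, and take $l\in P_r$ with $p_l=G_r$. Every flow $j\in\Rl$ whose rate changes has $G_j=p_l$. So \eqref{eq:dev} holds again, and its first inequality is strict. Thus every change of rates harms some link.
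\end{proof}

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:unique}
Suppose that every link carries a local flow.
\begin{enumerate}
\item[(a)] If the weights have product form, then in every instance all PO equilibria have the rates $\x^{\bb}$.
\item[(b)] If the weights do not have product form, then some instance has no PO equilibrium.
\end{enumerate}
\end{theorem}

The proof uses one property of Nash equilibria.

\begin{lemma}\label{lem:nash}
Let $\x$ be the rates of a Nash equilibrium, and let link $l$ carry a local flow. Then $l$ is full, its local flows have positive rates, and there is $h_l\in(0,\infty)$ such that
\begin{equation}\label{eq:h}
b_{lr}u_r'(x_r)\ge h_l\quad\text{for all } r\in\Rl,\quad\text{with equality for local } r.
\end{equation}
\end{lemma}

\begin{proof}
The link can lower each $s_{lr}$ to $x_r$ without changing any rate. It could give any capacity that remains to a local flow, so it is full. It can also move a small amount from any flow $r$ with $x_r>0$ to a local flow $j$. Therefore $b_{lj}u_j'(x_j)\le b_{lr}u_r'(x_r)<\infty$. Such an $r$ exists, so all local flows have positive rates. Comparing local flows with each other shows that they have a common value $h_l$. For a flow with $x_r=0$, inequality \eqref{eq:h} is trivial.
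\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
(a) Let $\x$ be the rates of a PO equilibrium. By \eqref{eq:h}, $b_ru_r'(x_r)\ge\max_{l\in P_r}h_l$ for all $r$. Suppose that the inequality is strict for some $r$, which is then nonlocal. Raise $x_r$ by a small $\eta>0$, and lower one local flow on each link of $P_r$ by $\eta$. All links of $P_r$ gain and no other link is affected, a contradiction. Hence $\x$ is positive and satisfies \eqref{eq:max} with $p_l=h_l$, so $\x=\x^{\bb}$.

(b) Consider the bipartite incidence graph of links and flows. We can always solve $b_{lr}=\lambda_lb_r$ on a spanning forest. As the weights do not have product form, there is a cycle $l_1,r_1,\ldots,l_k,r_k,l_{k+1}=l_1$ with $\prod_i b_{l_{i+1}r_i}/b_{l_ir_i}\ne1$. Reversing the cycle if necessary, write this product as $\theta^k$ with $\theta>1$. Put
$$
H_{l_1}=1,\qquad H_{l_{i+1}}=\frac{b_{l_{i+1}r_i}}{\theta\, b_{l_ir_i}}\,H_{l_i},
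$$
which is consistent around the cycle. Choose $H_l>0$ sufficiently small on the links outside the cycle. Then for each $i$,
\begin{equation}\label{eq:strict}
\frac{b_{lr_i}}{b_{l_ir_i}}\,H_{l_i}>H_l\quad\text{for } l=l_{i+1}\text{ and for all } l\in P_{r_i}\text{ outside the cycle.}
\end{equation}

Let $c_l=H_l^{-1/\gamma}$. Choose the coefficients of the local flows $j$ of each link $l$ so that $\sum_j(b_{lj}w_j)^{1/\gamma}=1$. Give all nonlocal flows the coefficient $\epsilon$. In any Nash equilibrium, \eqref{eq:h} gives $x_r\le(b_{lr}w_r/h_l)^{1/\gamma}$, with equality for local flows. Summing over the full link $l$, we get
$$
h_l^{-1/\gamma}\le H_l^{-1/\gamma}\le h_l^{-1/\gamma}\bigl(1+O(\epsilon^{1/\gamma})\bigr),
$$
where the implied constant depends only on the weights and on $\gamma$. So for small $\epsilon$, the inequalities \eqref{eq:strict} hold in every Nash equilibrium with $h$ in place of $H$. Since $u_{r_i}'(x_{r_i})\ge h_{l_i}/b_{l_ir_i}$, they give $b_{lr_i}u_{r_i}'(x_{r_i})>h_l$ for the links $l$ listed there.

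Raise each of the flows $r_1,\ldots,r_k$ by $\eta$, and compensate on every link by lowering a local flow. The right derivative of $Q_l$ at $\eta=0$ is
$$
\sum_{i:\ l\in P_{r_i}}\bigl(b_{lr_i}u_{r_i}'(x_{r_i})-h_l\bigr).
$$
All terms are nonnegative by \eqref{eq:h}. If the sum is nonempty, at least one term is positive, possibly infinite. So for small $\eta$ every affected link gains, and no Nash equilibrium of this instance is strongly Pareto-optimal.
\end{proof}

\begin{remark}\label{rem:local}
In part (a) the local flows may have arbitrarily small coefficients, but they cannot be omitted. If there are none, every feasible vector comes from a Nash equilibrium \cite[Theorem 4]{GD}. Under path length payoffs $\x^*$ then comes from a PO equilibrium.
\end{remark}

\section{Efficiency of the equilibrium}\label{sec:eff}

\subsection{Serial patterns}

The serial network of \cite[Example 4]{GD} has one flow through all links and one local flow on each link. We consider its copies inside an arbitrary routing matrix.

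\begin{definition}
A \emph{serial pattern} with center $r$ consists of links $l_1,\ldots,l_k\in P_r$ and \emph{side flows} $r_1,\ldots,r_k$, where $k\ge1$, such that $l_i\in P_{r_j}$ if and only if $i=j$. For $k=1$ we allow $r_1=r$. The \emph{value} of the pattern is $\sum_{i=1}^k b_r/b_{r_i}$. We denote the largest value of a pattern by $\kappa(\A,\bb)$, and the largest size $k$ by $\sigma(\A)$.
\end{definition}

Note that $\kappa(\A,\bb)\ge1$ and $\sigma(\A)\le d$. Two flows that share a link form a pattern of size one, with either of them as the center. It is convenient to write $z_r=1/b_r$. Then $\kappa(\A,\bb)$ is the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
z_{r_1}+\dots+z_{r_k}\le\kappa z_r\qquad\text{for all serial patterns.}
\end{equation}

Put $\nu=1-1/\gamma<1$. For $\kappa\ge1$ define
$$
\Lambda_\gamma(\kappa)=\max\bigl\{\E m/M_\nu(m):\ m\text{ is a random variable with values in }\{1,\kappa\}\bigr\}.
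$$
This is Specht's constant \cite{Sp}. We have $\Lambda_\gamma(1)=1$, and $\Lambda_\gamma(\kappa)>1$ for $\kappa>1$. Maximizing over the one free probability gives, for $\kappa>1$ and $\gamma\ne1$,
$$
\Lambda_\gamma(\kappa)=\frac{\nu(\kappa-\kappa^\nu)}{(1-\nu)(\kappa^\nu-1)}\left(\frac{(1-\nu)(\kappa-1)}{\kappa-\kappa^\nu}\right)^{1/\nu},
\qquad
\Lambda_1(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.
$$
In particular, $\Lambda_{1/2}(\kappa)=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. For fixed $\gamma<1$ and $\kappa\to\infty$, the welfare ratio $\Lambda_\gamma(\kappa)^{1-\gamma}$ is asymptotic to $\gamma^\gamma(1-\gamma)^{1-\gamma}\kappa^{1-\gamma}$.

\begin{theorem}\label{thm:exact}
For every network $\A$, all flow weights $\bb>0$ and every $\gamma>0$,
$$
\sup_{{\bf c},{\bf w}}\ \loss(\x^{\bb})=\Lambda_\gamma\bigl(\kappa(\A,\bb)\bigr).
$$
\end{theorem}

We need two lemmas. At the optimum, the marginal utility of a flow is a \emph{sum} of link prices, whereas \eqref{eq:max} involves a \emph{maximum}. The first lemma converts one into the other.

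\begin{lemma}\label{lem:prices}
Let $\x=\x^{\bb}$ and $\kappa=\kappa(\A,\bb)$. There is ${\bf q}\ge0$, equal to zero on the links that are not full, such that
$$
u_r'(x_r)\le q(P_r)\le\kappa\,u_r'(x_r)\qquad\text{for all } r.
$$
\end{lemma}

\begin{proof}
For a set $B$ of links, let ${\bf q}^B$ minimize $\sum_lq_l$ among the nonnegative vectors that are supported on $B$ and satisfy $q(P_j)\ge z_j$ for all flows $j$ meeting $B$. Call such a flow \emph{tight} if equality holds. By minimality, every link with $q_l^B>0$ lies on a tight flow.

Let $r$ meet $B$, and let $S=\{l\in P_r:q_l^B>0\}$, which is nonempty. Choose an inclusion-minimal family $r_1,\ldots,r_k$ of tight flows whose paths cover $S$. Each $r_i$ contains a link $l_i\in S$ that lies on no other member of the family. This is a serial pattern with center $r$, so by \eqref{eq:kappa},
$$
z_r\le q^B(P_r)=q^B(S)\le\sum_{i=1}^kq^B(P_{r_i})=\sum_{i=1}^kz_{r_i}\le\kappa z_r.
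$$
If $r$ does not meet $B$, then $q^B(P_r)=0$.

Take the numbers $p_l$ from \eqref{eq:max}, and put
$$
B(\xi)=\{l:p_l>\xi\},\qquad {\bf q}=\int_0^\infty{\bf q}^{B(\xi)}\,d\xi.
$$
Every link in these sets is full. Flow $r$ meets $B(\xi)$ exactly when $\xi<b_ru_r'(x_r)$. Integrating the bounds above and using $z_rb_r=1$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:means}
Let $m$ and $t$ be random variables on a finite probability space, with $1\le m\le\kappa$, $t>0$ and $\E[mt]\le\E m$. Then $M_{1-\gamma}(t)\le\Lambda_\gamma(\kappa)$.

If $\kappa>1$, there are $\tau\in(0,1)$ and $t_+>1>t_->0$ with the following property. If $(m,t)$ equals $(1,t_+)$ with probability $\tau$ and $(\kappa,t_-)$ otherwise, then $\E[mt]=\E m$ and $M_{1-\gamma}(t)=\Lambda_\gamma(\kappa)$.
\end{lemma}

\begin{proof}
Put $t^\circ=Cm^{-1/\gamma}$ with $C=\E m/\E m^\nu$, so that $\E[mt^\circ]=\E m$. Let $\phi$ be the isoelastic utility with coefficient $1$. Then $\phi'(t^\circ)=C^{-\gamma}m$, and concavity gives
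$$
\E\phi(t)\le\E\phi(t^\circ)+C^{-\gamma}\,\E[m(t-t^\circ)]\le\E\phi(t^\circ).
$$
Therefore
$$
M_{1-\gamma}(t)\le M_{1-\gamma}(t^\circ)=C\,M_\nu(m)^{-1/\gamma}=\E m/M_\nu(m).
$$
Replace each value of $m$ by a random point of $\{1,\kappa\}$ with the same mean. This preserves $\E m$. It does not increase $M_\nu(m)$, because $m^\nu/\nu$ (or $\log m$, if $\nu=0$) is concave. Hence $\E m/M_\nu(m)\le\Lambda_\gamma(\kappa)$.

For the second claim, take an $m$ that attains $\Lambda_\gamma(\kappa)$, which cannot be constant, and take $t=t^\circ$. We have $t_+>t_-$, and $\E[mt]=\E m$ places $1$ strictly between them.
\end{proof}

The lemma also shows that $\Lambda_\gamma$ is nondecreasing.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\kappa=\kappa(\A,\bb)$.

\emph{Upper bound.} Let $\x=\x^{\bb}$, let ${\bf q}$ be given by Lemma \ref{lem:prices}, and let $\y>0$ be feasible. Since ${\bf q}$ is supported on full links,
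$$
\sum_rq(P_r)y_r\le\sum_lq_lc_l=\sum_rq(P_r)x_r.
$$
Draw $r$ as in \eqref{eq:loss}, and put $m=q(P_r)/u_r'(x_r)\in[1,\kappa]$ and $t=y_r/x_r$. The last inequality says that $\E[mt]\le\E m$. Lemma \ref{lem:means} now gives $\loss(\x)\le\Lambda_\gamma(\kappa)$.

\emph{Lower bound.} We may assume that $\kappa>1$. Take a pattern of value $\kappa$, with center $r$, side flows $r_1,\ldots,r_k$ and link set $B$. Then $r$ is not a side flow. Let $N$ be the set of flows that meet $B$, and take $\tau,t_+,t_-$ from Lemma \ref{lem:means}. For $0<\epsilon<1$, define two rate vectors on $N$ by
$$
x_r=1-\tau,\quad y_r=t_-x_r,\qquad x_{r_i}=\tau/\kappa,\quad y_{r_i}=t_+x_{r_i},
$$
and $x_j=y_j=\epsilon$ for the remaining flows of $N$. Each link of $B$ carries the center and exactly one side flow. The identity $\E[mt]=\E m$ reads
$$
(1-\tau)t_-+(\tau/\kappa)t_+=(1-\tau)+\tau/\kappa.
$$
So $\x$ and $\y$ put the same load on each link of $B$. Let this load be its capacity. Give every other link the capacity $\bar c=2\sum_{j\in N}(x_j+y_j)$.

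Give the flows outside $N$ small positive rates $x_j$, and raise them one at a time until each crosses a full link. For these flows put $y_j=x_j/2$. Then $\x$ is feasible. So is $\y$, because on a link outside $B$ the flows in $N$ and those outside $N$ each use at most $\bar c/2$.

For $0<\delta<1$, put $p_l=1$ on $B$, $p_l=\delta$ on the other full links, and $p_l=0$ elsewhere. Define
$$
w_j=z_jx_j^\gamma\max_{l\in P_j}p_l>0.
$$
Then \eqref{eq:max} holds, so $\x=\x^{\bb}$ in this instance. In \eqref{eq:loss}, flow $j$ is drawn with probability proportional to $z_jx_j\max_{l\in P_j}p_l$. This quantity is $(1-\tau)z_r$ for the center. Its sum over the side flows is $(\tau/\kappa)\sum_iz_{r_i}=\tau z_r$, and its sum over all other flows is $O(\epsilon+\delta)$. The ratio $y_j/x_j$ takes only the values $t_-,t_+,1,1/2$. Hence $M_{1-\gamma}(y_j/x_j)$ tends to $\Lambda_\gamma(\kappa)$ as $\epsilon,\delta\to0$.
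\end{proof}

\subsection{Uniform and path length payoffs}

\begin{corollary}\label{cor:rules}
Under uniform payoffs the worst-case loss of $\x^{\bb}$ on a network $\A$ is exactly $\Lambda_\gamma(\sigma(\A))$. Under path length payoffs it is at most $\Lambda_\gamma(d)$. If every link carries a local flow, it equals $\Lambda_\gamma(d)$ for both rules.
\end{corollary}

\begin{proof}
With uniform payoffs the value of a pattern is its size. With path length payoffs it is $\sum_id_{r_i}/d_r\le d$, as $k\le d_r$. Suppose that every link carries a local flow, and take a flow of length $d$. It is the center of a pattern of $d$ local flows, so $\sigma(\A)=d$. It is also the side flow of a pattern of size one centered at a local flow, which has value $d$ under path length payoffs.
\end{proof}

Under uniform payoffs, then, the worst case of any network is that of the largest serial network it contains. In particular, $\x^{\bb}$ is optimal in all instances if and only if $\sigma(\A)=1$, that is, if any two sets $\Rl$ are disjoint or nested. For $\gamma=1/2$, the exponent used in the experiments of \cite{GD}, the worst ratio $\W(\x^*)/\W(\x^{\bb})$ is $(\sigma+1)/(2\sqrt\sigma)$.

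\begin{corollary}
Let $0<\gamma<1$ and $d\ge2$. Over all networks with paths of at most $d$ links and all instances, the largest Price of Stability of path length payoffs is $\Lambda_\gamma(d)^{1-\gamma}$.
\end{corollary}

\begin{proof}
The upper bound follows from Proposition \ref{prop:GD} and Corollary \ref{cor:rules}. For the lower bound take one flow of length $d$ and one local flow on its first link. Apply the construction in Theorem \ref{thm:exact} with the local flow as the center. There are no other flows, so $\loss(\x^{\bb})=\Lambda_\gamma(d)$.

By Lemma \ref{lem:nash}, every Nash equilibrium fills the first link and gives the long flow at most its rate in $\x^{\bb}$. The vector $\y$ fills that link, gives the long flow more, and has higher welfare than $\x^{\bb}$. Since $\W$ is concave, no Nash equilibrium has higher welfare than $\x^{\bb}$.
\end{proof}

\section{Design of payoffs}\label{sec:design}

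\subsection{Optimal weights}

A \emph{pattern matrix} of $\A$ is an $R\times R$ matrix whose row $r$, for each $r$, is the indicator vector of the side flows of some serial pattern with center $r$. Let $\kappa^*(\A)$ be the largest spectral radius of a pattern matrix.

\begin{theorem}\label{thm:spectral}
For every network,
$$
\min_{\bb>0}\kappa(\A,\bb)=\kappa^*(\A),\qquad \sqrt{\sigma(\A)}\le\kappa^*(\A)\le\sigma(\A).
$$
Suppose further that every link carries a local flow. Among all positive weights $(b_{lr})$ for which every instance has a PO equilibrium, the least worst-case loss of the best PO equilibrium is exactly $\Lambda_\gamma(\kappa^*(\A))$. It is attained by the same flow weights for all $\gamma>0$.
\end{theorem}

\begin{proof}
For any $\bb$ and any pattern matrix $T$, \eqref{eq:kappa} gives $T\z\le\kappa(\A,\bb)\z$. As $\z>0$, the spectral radius of $T$ is at most $\kappa(\A,\bb)$.

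For the converse, call two flows adjacent if they share a link. A pattern lies within one connected component, so pattern matrices are block diagonal and we may assume that there is only one component. For $\z\ge0$, let $F_r(\z)$ be the largest value of $\sum_iz_{r_i}$ over the patterns with center $r$. The map $F$ is continuous, and $F_r(\z)\ge z_j$ if $j$ equals $r$ or is adjacent to it. Brouwer's theorem, applied to $\z\mapsto F(\z)/\|F(\z)\|_1$ on the simplex, gives $\z\ne0$ with $F(\z)=\theta\z$. Positivity of a coordinate passes to adjacent flows, so $\z>0$. The weights $b_r=1/z_r$ have $\kappa(\A,\bb)=\theta$. The maximizing patterns form a pattern matrix $T$ with $T\z=\theta\z$, so $\theta\le\kappa^*(\A)$. This proves the equality.

Uniform payoffs give $\kappa^*\le\sigma$. Now take optimal weights and a pattern of size $\sigma$. Each side flow shares a link with the center, so $z_r\le\kappa^*z_{r_i}$. Hence $\kappa^*z_r\ge\sum_iz_{r_i}\ge\sigma z_r/\kappa^*$, and $\kappa^*\ge\sqrt\sigma$.

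The last claim follows from Proposition \ref{prop:GD}, Theorems \ref{thm:unique} and \ref{thm:exact}, and the monotonicity of $\Lambda_\gamma$.
\end{proof}

\begin{example}
On the serial network with $L$ links, both rules of \cite{GD} have $\kappa=L$. Give the local flows weight $1$ and the long flow weight $1/\sqrt L$. Then $\kappa=\sqrt L$, which is optimal. The best rule is here the geometric mean of the two original ones.
\end{example}

Call the weights \emph{budget-balanced} if $\sum_{l\in P_r}b_{lr}=1$ for all $r$, so that the utility of each flow is paid out exactly once. No improvement is possible under this restriction.

\begin{corollary}
Suppose that every link carries a local flow. The budget-balanced weights that guarantee a PO equilibrium are exactly the weighted Shapley rules $b_{lr}=\lambda_l/\lambda(P_r)$, with all $\lambda_l>0$. Path length payoffs have the least worst-case loss among them.
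\end{corollary}

\begin{proof}
The first claim follows from Proposition \ref{prop:GD} and Theorem \ref{thm:unique}(b). For such a rule, $z_r=\lambda(P_r)$. Take a flow $r$ of length $d$, and the link $l\in P_r$ with the least $\lambda_l$. The pattern centered at a local flow of $l$, with side flow $r$, has value $\lambda(P_r)/\lambda_l\ge d$. Path length payoffs have $\kappa=d$.
\end{proof}

\subsection{Rings, trees and general graphs}

We now let the links be the edges of an undirected graph, and the flows be simple paths with at most $d$ edges. For a class of graphs, let $K(d)$ be the supremum of $\kappa^*(\A)$ over such networks. Adding a flow destroys no pattern. So $K(d)$ is unchanged if every link is required to carry a local flow, and Theorem \ref{thm:spectral} then identifies $\Lambda_\gamma(\kappa^*(\A))$ as the price of PO equilibria.

\begin{theorem}\label{thm:topo}
Let $d\ge2$.
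\begin{enumerate}
\item[(a)] For rings, $K(d)\le1+\sqrt{(4d-5)/3}$, with equality if $d\equiv2\pmod 3$. Hence $K(d)=\sqrt{4d/3}+O(1)$. The upper bound also holds on lines, and it is achieved by weights that depend only on $d$ and the path lengths.
\item[(b)] For trees, $K(d)=(2+o(1))\,d/\log d$ as $d\to\infty$.
\item[(c)] For general graphs, $K(d)=d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) \emph{Upper bound.} Put $\kappa_0=1+\sqrt{(4d-5)/3}$. Then $\kappa_0\ge2$ and $\kappa_0^2=2\kappa_0+4(d-2)/3$. Let $z_r=f(d_r)$, where
\begin{equation}\label{eq:ring}
f(1)=1,\qquad f(n)=2+\frac{4(n-2)}{3\kappa_0}\quad(n\ge2).
\end{equation}
The function $f$ is increasing, $f(d)=\kappa_0$, and $f(n)\le\frac23(n+1)$ for all $n\ge1$.

A pattern of size one has value at most $f(d)/f(1)=\kappa_0$. Consider a pattern of size $k\ge2$ whose center has length $n$. Number the links along the center, so that $1\le l_1<\dots<l_k\le n$. For $1<i<k$, the flow $r_i$ lies strictly between $l_{i-1}$ and $l_{i+1}$, and so $z_{r_i}\le\frac23(l_{i+1}-l_{i-1})$. The two outer side flows have $z_{r_i}\le\kappa_0$. Therefore
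$$
\sum_iz_{r_i}\le2\kappa_0+\tfrac23\bigl((l_k-l_2)+(l_{k-1}-l_1)\bigr)\le2\kappa_0+\tfrac43(n-2)=\kappa_0f(n).
$$

\emph{Lower bound.} Let $d=3a+2$. On a ring with $3d$ links take all arcs of lengths $2$ and $d$. Fix any weights, put $\kappa=\kappa(\A,\bb)$, and let $\mu_n$ be the least $z_r$ among the flows of length $n$.

A flow of length $2$ is the center of a pattern with two side flows of length $d$, one extending in each direction. Thus $\kappa\mu_2\ge2\mu_d$. Next take a flow of length $d$ with $z_r=\mu_d$, number its links $1,\ldots,d$, and select those not divisible by $3$. For links $1$ and $d$ use the arcs of length $d$ that extend outwards. For links $3j-1$ and $3j+1$, where $1\le j\le a$, use the arcs $\{3j-1,3j\}$ and $\{3j,3j+1\}$. This is a serial pattern, so
$$
\kappa\mu_d\ge2\mu_d+2a\mu_2\ge(2+4a/\kappa)\mu_d.
$$
It follows that $\kappa\ge1+\sqrt{1+4a}=\kappa_0$. For other values of $d$, use the fact that $K$ is nondecreasing.

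(b) \emph{Upper bound.} Root the tree. The path of a flow $r$ has a top vertex, of depth $D_r$, and at most two legs descending from it. Let $z_r=\theta^{-D_r}$ with $\theta>1$.

Take a pattern with center $r$, and let $e_1,e_2,\ldots$ be its links on one leg, from top to bottom. The side flow of $e_1$ has its top at depth at least $D_r+1-d$. For $i\ge2$, the side flow of $e_i$ avoids $e_{i-1}$, so it lies in the subtree below $e_{i-1}$. Its top therefore has depth at least $D_r+i-1$. Summing over both legs, we obtain
$$
\kappa(\A,\bb)\le2\Bigl(\theta^{d-1}+\frac1{\theta-1}\Bigr)\le2\theta^{d-1}+\frac2{\log\theta}.
$$
The choice $\theta^{d-1}=d/\log^2d$ gives $(2+o(1))\,d/\log d$.

\emph{Lower bound.} Let $a'=\lceil d/\sqrt{\log d}\,\rceil$ and $a=d-a'$, with $d$ so large that $a\ge a'\ge2$. Take the complete ternary tree of depth $2d$. The flows are all paths whose top has depth at most $d$ and whose legs have $a$ and $a'$ edges. Fix any weights. We may assume that $\kappa=\kappa(\A,\bb)<d$. Put $\theta=d^{1/(a-1)}$, and choose a flow $r$ that minimizes $z_r\theta^{D_r}$.

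Suppose that $D_r\ge a-1$. Then there is a flow $j$ with $D_j=D_r-a+1$ whose leg of length $a$ ends with a top edge of $r$. The two flows share a link, so $z_j\le\kappa z_r<\theta^{a-1}z_r$. This contradicts the choice of $r$. Hence $D_r\le a-2$.

On each leg of $r$, and for each $0\le i<a'$, consider the edge $e$ whose upper endpoint $v$ has depth $D_r+i\le d$. There is a flow $j$ with top $v$ that shares only $e$ with $r$. Indeed, let one leg begin with $e$ and then leave $P_r$, and let the other begin with an edge from $v$ to a child off the path of $r$. By the choice of $r$, we have $z_j\ge z_r\theta^{-i}$. These $2a'$ flows form a pattern with center $r$, so
$$
\kappa\ge2\sum_{i=0}^{a'-1}\theta^{-i}\ge\frac{2(1-\theta^{-a'})}{\log\theta}\ge2\bigl(1-e^{-\sqrt{\log d}}\bigr)\frac{a-1}{\log d}=(2-o(1))\frac d{\log d}.
$$

(c) The upper bound is $\kappa^*\le\sigma\le d$. For the lower bound take all paths with $d$ edges in the complete graph on $2d$ vertices. Fix any weights, and let $r$ minimize $z_r$. Each edge of $r$ can be continued through the $d-1$ vertices outside $r$ to a flow that shares only this edge with $r$. These $d$ flows form a pattern of value at least $d$.
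\end{proof}

\begin{example}
Let $\gamma=1/2$, and consider a ring with a local flow on each link and longest path $d=20$. Under either rule of \cite{GD}, the worst ratio of optimal welfare to the welfare of a PO equilibrium is $21/(2\sqrt{20})\approx2.35$. The weights \eqref{eq:ring} have $\kappa\le6$ and reduce it to at most $7/(2\sqrt6)\approx1.43$. If all arcs with at most $20$ links carry flows and the ring has at least $60$ links, no weights that guarantee a PO equilibrium do better.
\end{example}

\section{Conclusions}\label{sec:concl}

When every link carries local traffic, requiring a strongly Pareto-optimal Nash equilibrium leaves the designer little freedom. The weights must have product form, and the rates must be those computed by the algorithm of \cite{GD}. The remaining choice is one weight per flow. The worst-case loss of any such choice is determined by the serial patterns of the network, and the best choice by an eigenvector. In the worst case over each class, optimal weights improve the parameter $\kappa$ from $d$ to order $\sqrt d$ on rings and to order $d/\log d$ on trees. On general graphs they give no improvement.

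Two questions remain open. If some links carry no local flow, Theorem \ref{thm:exact} is still exact for the algorithm, but other PO equilibria may be better (Remark \ref{rem:local}), and we do not know the exact price of the best one. Our lower bounds also assume payoffs that are linear in the utilities, with weights fixed before the capacities and utility coefficients are known. It would be useful to know how much can be gained by relaxing these assumptions.

\begin{thebibliography}{99}

\bibitem{AH} E. Anshelevich, M. Hoefer. Contribution games in networks. \emph{Algorithmica} 63, 2012. arXiv:1004.1854.

\bibitem{BG} D. Bertsekas, R. Gallager. \emph{Data Networks}, 2nd edition. Prentice Hall, 1992.

\bibitem{BFT} D. Bertsimas, V. F. Farias, N. Trichakis. The price of fairness. \emph{Operations Research} 59, 2011.

\bibitem{BN} V. D. Blondel, Y. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 31, 2009.

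\bibitem{CDG} Y. Cao, Y. Ding, D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339, 2023.

\bibitem{CRV} H.-L. Chen, T. Roughgarden, G. Valiant. Designing network protocols for good equilibria. \emph{SIAM Journal on Computing} 39, 2010.

\bibitem{CEGP} N. Chen, E. Elkind, N. Gravin, F. Petrov. Frugal mechanism design via spectral techniques. \emph{Proc. FOCS}, 2010.

\bibitem{GD} D. G\k{a}sior, M. Drwal. Pareto-optimal Nash equilibrium in capacity allocation game for self-managed networks. arXiv:1206.2448, 2012.

\bibitem{GMW} R. Gopalakrishnan, J. R. Marden, A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39, 2014. arXiv:1402.3610.

\bibitem{HHSS} T. Harks, M. Hoefer, K. Schewior, A. Skopalik. Routing games with progressive filling. arXiv:1308.3161, 2013.

\bibitem{JLS} C. Joo, X. Lin, N. B. Shroff. Performance limits of greedy maximal matching in multi-hop wireless networks. \emph{Proc. IEEE CDC}, 2007.

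\bibitem{KMT} F. P. Kelly, A. K. Maulloo, D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society} 49, 1998.

\bibitem{KSM} D. Kempe, M. Salek, C. Moore. Frugal and truthful auctions for vertex covers, flows, and cuts. \emph{Proc. FOCS}, 2010. arXiv:0912.3310.

\bibitem{KH} B. Korte, D. Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Annals of Discrete Mathematics} 2, 1978.

\bibitem{LOS} D. Lehmann, L. I. O'Callaghan, Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{Journal of the ACM} 49, 2002.

\bibitem{MW} J. Mo, J. Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking} 8, 2000.

\bibitem{Sp} W. Specht. Zur Theorie der elementaren Mittel. \emph{Mathematische Zeitschrift} 74, 1960.

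\end{thebibliography}

\end{document}
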